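\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsfonts,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Adversarial Sleeping Bandit Problems with Multiple Plays:\\ A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Yuan, Woon and Coba that Sleeping EXP3 with multiple plays has regret $\bigO(kN^2\sqrt{T\log T})$ when $k$ out of $N$ independently available arms are played in each of $T$ rounds. The algorithm and its parameters are unchanged. The proof bounds the realized loss by one chain of inequalities and takes an expectation only at the end. The only outside result it uses is Hoeffding's inequality.
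\end{abstract}

\section{Introduction}

A recommendation system usually draws up a shortlist of items before ranking them. Learning this shortlist online is a bandit problem with two special features: several arms are played at once, and some arms are asleep because the items are out of stock.

For adversarial losses, multiple plays were studied in \cite{kale,uchiya}, and randomly sleeping arms in \cite{kanade,saha}. Neu and Valko \cite{neuvalko} allowed both features and obtained regret of order $T^{2/3}$. Yuan, Woon and Coba \cite{yuan} combined the algorithm of Saha, Gaillard and Valko \cite{saha} with the weight capping of \cite{warmuth}, and gave the bound $\bigO(kN^2\sqrt{T\log T})$ for independent availabilities. Later work reaches order $\sqrt T$, up to logarithms, for arbitrary i.i.d.\ available sets. Schneider and Zimmert \cite{schneider} do so for $k=1$, with nearly optimal dependence on $N$, using epochs and rejection sampling. Van Erven et al.\ \cite{vanerven} handle combinatorial actions by a reduction to misspecified linear bandits. These results concern different, more elaborate algorithms.

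The only earlier proof of the theorem of \cite{yuan} that we know is the original one. It adapts four lemmas of \cite{saha}: a concentration bound for the estimated play probabilities, two bounds on the bias of the loss estimates, and a bound on their second moment. It then invokes Theorem~3.1 of \cite{kale} on multiplicative weights with relative entropy projections.

The proof below simplifies this in three ways. 1) We never compute the bias or the second moment of the algorithm's loss estimates. A two-sided bound on their denominators controls the realized loss directly, which removes three of the four lemmas. 2) The concentration step needs only Hoeffding's inequality and a coupling. 3) We need no theory of projections. The required facts about capping follow from the monotonicity of $x\mapsto\min\{1,e^x\}$.

The ingredients have precedents. Averaging a fixed-set inequality over the available set, and comparing estimated with true play probabilities, are ideas of \cite{saha}. Writing the realized loss in terms of the loss estimates follows Neu's analysis \cite{neu} of implicit exploration \cite{kocak}. Lemma~\ref{lem:cap} is an instance of the familiar split into stability and ``be the leader'' \cite{kalai}, and its integral is a one-dimensional form of the potential method \cite{cbl}. Our contribution is their combination into an elementary proof.

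\section{Motivation and Problem Setup}

Arms represent items, the available set is the current stock, and the played set is the shortlist. We use the model of \cite{yuan}. Logarithms are natural, $[N]=\{1,\dots,N\}$, and $\one_A$ is the indicator vector of $A$.

\textbf{Problem setup:} In round $t=1,\dots,T$ the learner sees a set $S_t\subseteq[N]$ and plays a set $\Omega_t\subseteq S_t$ of $k$ arms. It pays and observes $\ell_t(i)\in[0,1]$ for each $i\in\Omega_t$. The case $|S_t|<k$ is left unspecified in \cite{yuan}. In that case we let both the learner and the benchmark play all of $S_t$; this convention has no effect if $k$ arms are always available. A policy $\pi$ thus assigns to each $S$ a subset $\pi(S)\subseteq S$ of size $\min\{k,|S|\}$, and the regret is
\[
R_T=\max_\pi\E\Big[\sum_{t=1}^T\sum_{i\in\Omega_t}\ell_t(i)-\sum_{t=1}^T\sum_{i\in\pi(S_t)}\ell_t(i)\Big].
\]

\textbf{Assumptions:} The losses are arbitrary and fixed before play. The sets $S_t$ are drawn independently from
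\[
P_a(S)=\prod_{i\in S}a_i\prod_{i\notin S}(1-a_i),
\]
where $a\in[0,1]^N$ is unknown. We take $T\ge2$ and $1\le k<N$, since the regret is zero when $k=N$.

\section{Algorithm}

Algorithm~\ref{alg:main} restates the algorithm of \cite{yuan}. Given positive weights $\mathbf w_t$ and a set $S$ with $|S|>k$, the \emph{capped vector} $\mathbf q_t^S$ vanishes outside $S$ and satisfies
\begin{equation}\label{eq:cap}
q_t^S(i)=\min\{1,c_tw_t(i)\}\quad(i\in S),\qquad \sum_{i\in S}q_t^S(i)=k.
\end{equation}
This determines $c_t=c_t(S)>0$, because the sum is continuous in $c_t$ and increases strictly from $0$ until it reaches $|S|$. For $|S|\le k$ we set $\mathbf q_t^S=\one_S$.

\begin{algorithm}[ht]
\caption{Sleeping EXP3 with multiple plays \cite{yuan}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eta>0$ and $\lambda_1,\dots,\lambda_T>0$. Set $w_1(i)=1$ for all $i$.
\FOR{$t=1$ \textbf{to} $T$}
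\STATE Observe $S_t$. Play a random set $\Omega_t$ of $\min\{k,|S_t|\}$ arms that contains each $i$ with probability $q_t^{S_t}(i)$.
\STATE Set $\hat a_t=\frac1t\sum_{s=1}^t\one_{S_s}$ and $\hat{\mathbf q}_t=\sum_{S\subseteq[N]}P_{\hat a_t}(S)\,\mathbf q_t^S$.
\STATE For all $i$, set $\hat\ell_t(i)=\dfrac{\ell_t(i)\one_{\Omega_t}(i)}{\hat q_t(i)+\lambda_t}$ and $w_{t+1}(i)=w_t(i)e^{-\eta\hat\ell_t(i)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Agreement with the original description:} In \cite{yuan}, Step 3 is carried out by writing $\mathbf q_t^{S_t}$ as a convex combination of indicator vectors. Our proof covers every sampling rule with the stated marginals.

The capped vector is computed there by a loop, whose output is Eq.~\eqref{eq:cap}. To check this, sort the weights on $S$ as $v_1\ge v_2\ge\cdots$ and put $b_j=(k-j)/\sum_{l>j}v_l$. Stage $j=0,1,\dots$ of the loop sets the first $j$ entries to $1$ and the others to $b_jv_l$. The loop stops at some $j<k$ with $b_jv_{j+1}\le1$. It enters a stage $j\ge1$ only if $b_{j-1}v_j\ge1$, which rearranges to $b_jv_j\ge1$. Hence every output entry equals $\min\{1,b_jv_l\}$.

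\textbf{A faster version of Step 4:} To avoid a sum with $2^N$ terms, \cite{saha,yuan} also consider replacing $\hat{\mathbf q}_t$ by
\begin{equation}\label{eq:fast}
\tilde{\mathbf q}_t=\frac1t\sum_{\tau=1}^t\mathbf q_t^{S_t^{(\tau)}},
\end{equation}
where $S_t^{(1)},\dots,S_t^{(t)}$ are fresh independent samples from $P_{\hat a_t}$. The next section covers both versions.

\section{Theoretical Results}

Write $\varepsilon_t=\sqrt{(\log T)/t}$. By Hoeffding's inequality \cite{hoeffding}, the average of $t$ independent $[0,1]$-valued variables differs from its mean by more than $\varepsilon_t$ with probability at most $2e^{-2t\varepsilon_t^2}=2/T^2$.

\begin{theorem}[Theorem 1 of \cite{yuan}, with an explicit constant]\label{thm:main}
Let $\delta=N/T^2$, $\eta=\sqrt{\log(N/k)/(NT)}$ and
$\lambda_t=\min\big\{1,\,2kN\sqrt{\frac{2\log(N/\delta)}{t}}+\frac{8kN\log(N/\delta)}{3t}\big\}$.
Then Algorithm~\ref{alg:main} satisfies
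\[
R_T\le 28\,kN^2\sqrt{T\log T}.
\]
\end{theorem}

\begin{proof}
Put $B=k\log(N/k)/\eta$. We begin with a deterministic fact about capping.

\begin{lemma}\label{lem:cap}
Let $A\subseteq S\subseteq[N]$ with $|A|=\min\{k,|S|\}$. On every run,
\begin{align}
q_{t+1}^S(i)&\ge q_t^S(i)\big(1-\eta\hat\ell_t(i)\big)\quad\text{for all }t,i,\label{eq:stable}\\
\sum_{t=1}^T\hat\ell_t^\top\big(\mathbf q_{t+1}^S-\one_A\big)&\le B.\label{eq:leader}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
If $|S|\le k$, then $\mathbf q_t^S=\one_A$ for all $t$ and both claims are clear. Let $|S|>k$. No weight ever increases, so $c_{t+1}\ge c_t$ in Eq.~\eqref{eq:cap}. Hence $q_{t+1}^S(i)\ge q_t^S(i)e^{-\eta\hat\ell_t(i)}$, which gives Eq.~\eqref{eq:stable}.

Let $g(x)=\min\{1,e^x\}$ and $x_t(i)=\log(c_tw_t(i))$, so that $q_t^S(i)=g(x_t(i))$ on $S$. The numbers $\eta\hat\ell_t(i)$ and $x_t(i)-x_{t+1}(i)$ differ by a constant independent of $i$, and the entries of $\mathbf q_{t+1}^S-\one_A$ sum to zero. Therefore
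\begin{align*}
\eta\,\hat\ell_t^\top\big(\mathbf q_{t+1}^S-\one_A\big)
&=\sum_{i\in S}\big(x_t(i)-x_{t+1}(i)\big)\big(g(x_{t+1}(i))-\one_A(i)\big)\\
&\le\sum_{i\in S}\int_{x_{t+1}(i)}^{x_t(i)}\big(g(x)-\one_A(i)\big)\,dx.
\end{align*}
The inequality holds for either order of the endpoints because $g$ is nondecreasing. When we sum over $t$, the integrals for arm $i$ join into one, from $x_{T+1}(i)$ to $x_1(i)=\log p$, where $p=k/|S|$. Whatever $x_{T+1}(i)$ is, this integral is at most
\[
\int_{-\infty}^{\log p}e^x\,dx=p\quad\text{if }i\notin A,
\qquad
\int_{\log p}^{0}(1-e^x)\,dx=p-1+\log\frac1p\quad\text{if }i\in A.
\]
These bounds add up to $|S|p-k+k\log(1/p)=k\log(|S|/k)\le\eta B$.
\end{proof}

Now fix a policy $\pi$ and define
\[
\mathbf q_t=\sum_SP_a(S)\,\mathbf q_t^S,\qquad \mathbf u=\sum_SP_a(S)\,\one_{\pi(S)}.
\]
Then $q_t(i)$ is the probability that $i\in\Omega_t$ given the first $t-1$ rounds, and the expected loss of $\pi$ is $\sum_t\ell_t^\top\mathbf u$. Averaging Lemma~\ref{lem:cap} over $S$, with $A=\pi(S)$, shows that Eqs.~\eqref{eq:stable} and \eqref{eq:leader} also hold with $\mathbf q_t$ and $\mathbf u$ in place of $\mathbf q_t^S$ and $\one_A$.

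Next we bound the denominator of $\hat\ell_t(i)$. Since $\log(N/\delta)=2\log T$, we have $\lambda_t=\min\{1,\,4kN\varepsilon_t+\frac{16}3kN\varepsilon_t^2\}$. Separating the cases $\varepsilon_t\le1/4$ and $\varepsilon_t>1/4$ gives
\begin{equation}\label{eq:lambda}
\min\{1,N\varepsilon_t\}\le\lambda_t\le6kN\varepsilon_t.
\end{equation}
Let $G$ be the event that $|\hat a_t(i)-a_i|\le\varepsilon_t$ for all $t\in[T]$ and $i\in[N]$. By Hoeffding's inequality and a union bound, $G$ fails with probability at most $2N/T$.

For any $b\in[0,1]^N$ and independent uniform variables $U_i\in[0,1]$, the sets $\{i:U_i<a_i\}$ and $\{i:U_i<b_i\}$ have laws $P_a$ and $P_b$, and they differ with probability at most $\|a-b\|_1$. So the means under $P_a$ and $P_b$ of \emph{every} $[0,1]$-valued function of $S$ differ by at most $\|a-b\|_1$. Apply this to the realized vector $b=\hat a_t$ and the realized function $S\mapsto q_t^S(i)$. On $G$ it gives
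\begin{equation}\label{eq:close}
|\hat q_t(i)-q_t(i)|\le\min\{1,N\varepsilon_t\}\le\lambda_t.
\end{equation}
In particular $q_t(i)\hat\ell_t(i)\le1$, so the averaged Eq.~\eqref{eq:stable} yields $q_t(i)\le q_{t+1}(i)+\eta$. With $\gamma_t=\eta+2\lambda_t$, we thus have on $G$
\begin{equation}\label{eq:key}
q_t(i)\ \le\ \hat q_t(i)+\lambda_t\ \le\ q_{t+1}(i)+\gamma_t.
\end{equation}

This controls the learner's realized loss $L=\sum_t\sum_{i\in\Omega_t}\ell_t(i)$. On $G$,
\begin{align*}
L=\sum_{t,i}\big(\hat q_t(i)+\lambda_t\big)\hat\ell_t(i)
&\le\sum_{t,i}\big(q_{t+1}(i)+\gamma_t\big)\hat\ell_t(i)
&&\text{by the right half of Eq.~\eqref{eq:key}}\\
&\le B+\sum_{t,i}\big(u(i)+\gamma_t\big)\hat\ell_t(i)
&&\text{by the averaged Eq.~\eqref{eq:leader}}\\
&\le B+\sum_{t,i}\big(u(i)+\gamma_t\big)\ell_t(i)\frac{\one_{\Omega_t}(i)}{q_t(i)}
&&\text{by the left half of Eq.~\eqref{eq:key}.}
\end{align*}
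Here $0/0=0$, and almost surely no arm with $q_t(i)=0$ is played. The last line is nonnegative even off $G$, where we use $L\le kT$ instead. Each ratio $\one_{\Omega_t}(i)/q_t(i)$ has expectation at most $1$, by conditioning on the first $t-1$ rounds. Hence
\[
\E[L]\le B+\sum_t\ell_t^\top\mathbf u+N\sum_t\gamma_t+kT\cdot\frac{2N}{T},
\]
and since $\pi$ was arbitrary,
\begin{equation}\label{eq:final}
R_T\le B+\eta NT+2N\sum_{t=1}^T\lambda_t+2kN.
\end{equation}
Finally, $B+\eta NT=(k+1)\sqrt{NT\log(N/k)}\le2kN\sqrt T$. Both this and $2kN$ are at most $2kN^2\sqrt{T\log T}$, because $N\sqrt{\log T}\ge1$. By Eq.~\eqref{eq:lambda} and $\sum_t\varepsilon_t\le2\sqrt{T\log T}$, the remaining term is at most $24kN^2\sqrt{T\log T}$.
\end{proof}

The same argument gives the guarantee of \cite{yuan} for the faster version.

\begin{lemma}
Use Eq.~\eqref{eq:fast} in place of $\hat{\mathbf q}_t$, keep $\delta$ and $\eta$ as above, and set
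$\lambda_t=\min\big\{1,\,4kN\sqrt{\frac{\log(2N/\delta)}{t}}+\frac{8kN\log(2N/\delta)}{3t}\big\}$.
Then $R_T\le42\,kN^2\sqrt{T\log T}$.
\end{lemma}

\begin{proof}
Since $2\log T\le\log(2N/\delta)\le3\log T$, the same two cases as before give
\[
\min\{1,2N\varepsilon_t\}\le\lambda_t\le\min\{1,\,7kN\varepsilon_t+8kN\varepsilon_t^2\}\le9kN\varepsilon_t.
\]
Add to $G$ the requirement that $|\tilde q_t(i)-\hat q_t(i)|\le\varepsilon_t$ for all $t,i$. Given everything that precedes the fresh samples of round $t$, the number $\tilde q_t(i)$ is an average of $t$ independent $[0,1]$-valued variables with mean $\hat q_t(i)$. So the new event fails with probability at most $4N/T$. On it,
\[
|\tilde q_t(i)-q_t(i)|\le\min\{1,(N+1)\varepsilon_t\}\le\lambda_t,
\]
which replaces Eq.~\eqref{eq:close}. The steps after Eq.~\eqref{eq:close} now give Eq.~\eqref{eq:final} with $4kN$ in place of $2kN$. The constant becomes $2+36+4=42$.
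\end{proof}

\section{Conclusion and Future Work}

The regret bound of \cite{yuan} follows from one observation, Eq.~\eqref{eq:key}: the denominator of the loss estimate lies between the current play probability and the next one plus a small error. The comparison is made on each run, so the dependence of $\hat a_t$ on the current set $S_t$ needs no separate treatment.

The derivation of Eq.~\eqref{eq:final} uses only $\lambda_t\ge\min\{1,N\varepsilon_t\}$. Choosing equality gives $R_T\le8N^2\sqrt{T\log T}$, so the factor $k$ in the theorem comes from the tuning. A natural next question is whether an equally short argument can handle correlated availabilities, or reach the dependence on $N$ that \cite{schneider} obtains for a single play.

\end{document}
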